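# A short convergence proof for cutting plane and subspace methods in symmetric eigenvalue optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Vlieger and Meerbergen proved that a cutting plane method on a compact set converges when its supports have a common Lipschitz constant and its subproblems are solved globally. We give a shorter proof, which consists of one open cover and one chain of inequalities. It does not compare iterates with each other, and it uses neither a subsequence nor a contradiction. The same chain shows that the objective values at the iterates converge to the minimum. We then derive the convergence of their two methods for minimizing the largest eigenvalue of a symmetric definite pencil. For this we assume a compact parameter set, continuous matrices, exact eigenpairs and globally solved subproblems.

**Keywords:** Eigenvalue optimization, cutting plane methods, subspace methods, Dini's theorem.
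**MSC:** Primary: 15A18, 65F15, 90C26.

## 1 Introduction

Let $A(x)$ and $B(x)$ be real symmetric $n\times n$ matrices that depend continuously on $x$ in a nonempty compact set $\mathcal H\subset\mathbb R^p$, with $B(x)$ positive definite. We are interested in minimizing over $\mathcal H$ the largest eigenvalue $\lambda_{\max}(x)$ of

$$A(x)u=\lambda B(x)u. \tag{1}$$

De Vlieger and Meerbergen [2] proposed two methods for this problem. Both minimize a lower approximation of $\lambda_{\max}$ and then improve that approximation at the minimizer. Their analysis rests on a convergence theorem [2, Theorem 11] for an arbitrary function $f$ with minimum $f^*$. This is the main result of [2] and the subject of the present paper.

The usual proof of such a theorem goes back to Kelley [7]. If $x^{(k)}$ are the iterates, $\eta^{(k)}$ the computed lower bounds and $K$ the Lipschitz constant, one first shows that

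$$0\le f^*-\eta^{(k)}\le K\,\|x^{(i)}-x^{(k)}\|,\qquad i<k. \tag{2}$$

Next, one finds two iterates that are close together, by contradiction [2] or from a convergent subsequence, as in the recent treatment of the convex case in [5, Theorem 2.3]. The monotonicity of $\eta^{(k)}$ then carries the conclusion to the whole sequence. The convergence of $f(x^{(k)})$ is not part of the theorem in [2], and takes a further subsequence argument in [5, Theorem 2.4]. Related convergence theorems are given in [8] for quadratic supports and in [6] for a subspace method for compact operators.

Our proof omits all of these steps. The lower approximations increase to a continuous limit, and therefore converge uniformly. This limit equals $f$ at every iterate, so the gap $f(x^{(k)})-\eta^{(k)}$ tends to zero wherever the iterates lie.

The ingredients are classical. The open cover is the one in the textbook proof of Dini's theorem [9, Theorem 7.13], and we write it out in full. Uniform convergence of monotone approximations is a familiar tool in stochastic and dynamic programming; see Higle and Sen [4]. The closest work we know is that of Akian, Chancelier and Tran [1, Lemma 8 and Proposition 9], who obtain it from the Arzelà–Ascoli theorem and then study the limit at accumulation points of the trial points. Girardeau, Leclère and Philpott [3] use the related fact that shifting the index of the approximation does not affect whether the gap tends to zero. What we add is the observation that Dini's cover already completes the proof of the theorem of [2]. The usual proof is itself short, so the saving lies in the steps listed above. There is also a price: (2) leads to a convergence rate, and our argument does not.

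In §2, we collect what we need about Rayleigh quotients. Section 3 proves the convergence theorem, independently of §2, and applies it to the first method of [2]. The subspace method is treated in §4. Section 5 gives two examples and §6 the conclusions. No result of [2] is used in any proof.

As in [2], a superscript $(k)$ denotes an iteration number. Eigenpairs are assumed to be exact, and a solution of a subproblem always means a global solution. Unimodality is not assumed.

## 2 Properties of the Rayleigh quotient

For $v\neq0$ and for a nonempty set $U$ of nonzero vectors in $\mathbb R^n$, define

$$R(x,v)=\frac{v^TA(x)v}{v^TB(x)v},\qquad \theta_U(x)=\sup_{v\in U}R(x,v).$$

**Lemma 1** *The function $\theta_U$ is continuous and satisfies $\theta_U\le\lambda_{\max}$ on $\mathcal H$. Equality holds at $x$ if $U$ contains an eigenvector associated with $\lambda_{\max}(x)$.*

Proof. Expanding $v$ in a $B(x)$-orthonormal basis of eigenvectors expresses $R(x,v)$ as a weighted mean of the eigenvalues. This gives the inequality and the case of equality. Since $R$ is invariant under scaling of $v$,

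$$|\theta_U(a)-\theta_U(b)|\le\sup_{\|v\|=1}|R(a,v)-R(b,v)|.$$

The right-hand side tends to zero as $a\to b$, because $R$ is uniformly continuous on the compact set $\mathcal H\times\{v:\|v\|=1\}$. □

The choice $U=\mathbb R^n\setminus\{0\}$ shows that $\lambda_{\max}$ is continuous. We denote its minimum on $\mathcal H$ by $\lambda^*_{\max}$.

## 3 Convergence of a sequence of supports

In this section, $\mathcal D\subset\mathbb R^p$ is nonempty and compact, $f:\mathcal D\to\mathbb R$ is any function, and $f^*=\inf_{\mathcal D}f$.

**Definition 1** *A function $s:\mathcal D\to\mathbb R$ is a support of $f$ in $t\in\mathcal D$ if $s\le f$ on $\mathcal D$ and $s(t)=f(t)$.*

The following statement contains [2, Theorem 11], which asserts the first of the two limits.

**Theorem 2 (convergence theorem)** *Let $x^{(1)}\in\mathcal D$. For $i\ge1$, let $s^{(i)}$ be a support of $f$ in $x^{(i)}$, and for $k\ge2$, let $(x^{(k)},\eta^{(k)})$ solve*

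$$\min_{x,\eta}\ \eta\qquad\text{s.t.}\quad x\in\mathcal D,\quad \eta\ge s^{(i)}(x)\ \text{ for all } i<k. \tag{3}$$

*Suppose that there is a constant $K$ such that*

$$|s^{(i)}(a)-s^{(i)}(b)|\le K\|a-b\|\qquad\text{for all } i\ge1 \text{ and } a,b\in\mathcal D. \tag{4}$$

*Then $\eta^{(k)}\to f^*$ and $f(x^{(k)})\to f^*$.*

Proof. Put $m^{(k)}=\max_{i<k}s^{(i)}$ and $m=\sup_{i\ge1}s^{(i)}$. These functions are at most $f$, and they are continuous, since a finite-valued supremum of $K$-Lipschitz functions is $K$-Lipschitz.

Let $\varepsilon>0$. The sets $\{x\in\mathcal D: m(x)<m^{(k)}(x)+\varepsilon\}$ are open in $\mathcal D$, increase with $k$ and cover $\mathcal D$. By compactness, they equal $\mathcal D$ for all large $k$. For those $k$,

$$\eta^{(k)}=\min_{\mathcal D}m^{(k)}\le f^*\le f(x^{(k)})=s^{(k)}(x^{(k)})\le m(x^{(k)})<m^{(k)}(x^{(k)})+\varepsilon=\eta^{(k)}+\varepsilon. \tag{5}$$

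So both $\eta^{(k)}$ and $f(x^{(k)})$ lie within $\varepsilon$ of $f^*$. □

The two outer equalities in (5) restate (3), and the middle one is Definition 1. The chain also shows that the stopping test $f(x^{(k)})-\eta^{(k)}\le\varepsilon$ is passed in every sufficiently late iteration.

The constant $K$ does not occur in (5). It served only to make $m^{(k)}$ and $m$ continuous, so we have also proved the following.

**Corollary 3** *Theorem 2 remains true if (4) is replaced by the assumption that each $s^{(i)}$ and the function $\sup_i s^{(i)}$ are continuous.*

### 3.1 Rayleigh quotients as supports

We now return to (1). From here on, $u^{(i)}$ is any eigenvector associated with $\lambda_{\max}(x^{(i)})$, and this eigenvalue may be multiple. The next result is [2, Theorem 15]. The smoothness and Lipschitz assumptions made there are replaced by the continuity of $A$ and $B$.

**Theorem 4** *Let the pencil be as in §1 and let $x^{(1)}\in\mathcal H$. For $k\ge2$, let $(x^{(k)},\eta^{(k)})$ solve (3) with $\mathcal D=\mathcal H$ and $s^{(i)}=R(\cdot,u^{(i)})$. Then $\eta^{(k)}$ and $\lambda_{\max}(x^{(k)})$ converge to $\lambda^*_{\max}$.*

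Proof. By Lemma 1 with $U=\{u^{(i)}\}$, each $s^{(i)}$ is a continuous support of $\lambda_{\max}$ in $x^{(i)}$. By Lemma 1 with $U=\{u^{(1)},u^{(2)},\dots\}$, their supremum is continuous. Corollary 3 applies. □

## 4 The subspace method

For a nonzero subspace $\mathcal V\subseteq\mathbb R^n$, we write $\theta_{\mathcal V}$ for $\theta_{\mathcal V\setminus\{0\}}$. If the columns of $V$ form a basis of $\mathcal V$, this is the largest eigenvalue of the reduced pencil $(V^TA(x)V,\,V^TB(x)V)$.

For this method, (5) holds as a chain of equalities as soon as the subspace fails to grow. The dimension count below is the standard one for subspace methods, and we claim no novelty for it. It yields [2, Theorem 19], which asserts that $\theta^{(k)*}\to\lambda^*_{\max}$.

**Theorem 5** *Let the pencil be as in §1 and let $x^{(1)}\in\mathcal H$. For $k\ge2$, let $x^{(k)}$ minimize $\theta_{\mathcal V^{(k-1)}}$ on $\mathcal H$, where*

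$$\mathcal V^{(k-1)}=\operatorname{span}\{u^{(1)},\dots,u^{(k-1)}\},$$

*and let $\theta^{(k)*}$ be the minimal value. Then*

$$\theta^{(k)*}=\lambda_{\max}(x^{(k)})=\lambda^*_{\max}$$

*for all $k\ge2$, with at most $n-1$ exceptions.*

Proof. The dimension of the subspace starts at one and can increase at most $n-1$ times. For every other $k\ge2$ we have $u^{(k)}\in\mathcal V^{(k-1)}$, and Lemma 1 gives

$$\theta^{(k)*}\le\lambda^*_{\max}\le\lambda_{\max}(x^{(k)})=\theta_{\mathcal V^{(k-1)}}(x^{(k)})=\theta^{(k)*}.\qquad\square$$

Convergence can also be obtained without counting dimensions. By Lemma 1, the functions $s^{(i)}=\theta_{\mathcal V^{(i)}}$ are continuous supports in $x^{(i)}$, and their supremum is $\theta_{\mathcal V}$ with $\mathcal V=\bigcup_i\mathcal V^{(i)}$, which is continuous too. They increase with $i$, so (3) is exactly the reduced problem, and Corollary 3 applies.

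## 5 Examples

The first example shows that the continuity of the supremum cannot be dropped from Corollary 3, even when each support is Lipschitz continuous.

**Example 1** *Let $\mathcal D=[0,1]$, $f=0$, $x^{(i)}=2^{-i}$ and*

$$s^{(i)}(x)=-\min\{1,\ 2^{i+1}|x-2^{-i}|\}.$$

*For $i<k$, the support $s^{(i)}$ takes its smallest value $-1$ at $x^{(k)}$. Hence $(x^{(k)},-1)$ solves (3) for every $k\ge2$, although $f^*=0$. The supremum $m$ is discontinuous, since $m(0)=-1$ and $m(2^{-k})=0$.*

The second example shows that the number of exceptions in Theorem 5 is attained.

**Example 2** *Let $\mathcal H=\{x\in\mathbb R^n: x\ge0,\ \sum_jx_j=1\}$, $A(x)=\operatorname{diag}(x)$ and $B=I$, so that $\lambda^*_{\max}=1/n$. Take $x^{(k)}=u^{(k)}=e_k$, the $k$th coordinate vector, for $k\le n$. For $2\le k\le n$, the function $\theta_{\mathcal V^{(k-1)}}(x)=\max_{j<k}x_j$ is indeed minimized by $e_k$, and $\theta^{(k)*}=0<\lambda^*_{\max}$.*

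## 6 Conclusions

We proved the convergence theorem of [2] under its original assumptions, using one open cover and the chain (5). The proof needs no estimate of the distance between iterates, and it gives the convergence of the lower and the upper bounds at once. It uses the Lipschitz condition only through the continuity of the supports and of their supremum. Consequently, both eigenvalue methods of [2] converge for every continuous symmetric definite pencil on a compact parameter set, provided that eigenpairs are exact and subproblems are solved globally.
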